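# Matrix electrostatics for the large deviations of fermion momenta at a multicritical edge

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the large deviations of the momentum distribution near the Fermi edge, for non-interacting fermions at zero temperature in one dimension. The trap is analytic, grows like a power at infinity, and has a unique global minimum, near which $V(x)\sim x^{2n}$. The result holds in every window whose width tends to zero and exceeds the edge scale by a logarithmic factor. It also holds for the limiting higher Airy process. For $n=1$ the rate function is that of a Coulomb gas. For general $n$ it is given by an obstacle problem for an $n\times n$ Hermitian potential with locally constant eigenspaces. We also prove that the upper and lower large deviation rates of the largest momentum vanish at the edge with the exponent $2+1/n$ and the same explicit constant.

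---

The ground state of non-interacting fermions fills a bounded region of phase space, and its outermost particles obey universal laws. In one dimension their positions are described by the Airy kernel [1,2]. Le Doussal, Majumdar and Schehr [3] found that the momenta behave differently when the trap has a minimum of order $2n$. The largest momenta, centered and scaled, then form the determinantal process $\{k_i\}$ with kernel
$$K_{{\rm Ai},2n+1}(k,k')=\int_0^\infty{\rm Ai}_{2n+1}(k+t)\,{\rm Ai}_{2n+1}(k'+t)\,dt.\tag{1}$$
Here ${\rm Ai}_{2n+1}(k)=\frac1{2\pi}\int_{\mathbb R}e^{i(S(\xi)+k\xi)}d\xi$ and $S(\xi)=\xi^{2n+1}/(2n+1)$. They related the law ${\cal F}_{2n}$ of its largest point to the second Painlevé hierarchy, and suggested that it belongs to a phase transition of order $2+1/n$. Cafasso, Claeys and Girotti [4] proved the Painlevé formula for all $n$, together with the tail
$$\log{\cal F}_{2n}(-L)\sim-f_nL^{2+1/n},\qquad f_n=\frac{n^2}{(n+1)(2n+1)}\binom{2n}{n}^{-1/n}.\tag{2}$$
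Betea, Bouttier and Walsh [5] obtained the same laws from random partitions.

Formula (2) gives the cost of one rare event, an empty half-line. One would like to know the cost of an arbitrary momentum profile. In the harmonic trap the momenta form a Coulomb gas, and electrostatics answers the question. It explains the third order transition of the largest eigenvalue [6]. It also gives the rate function of the Airy process, which was derived in [7,8] and established in a local form by Zhong [9]. For $n\ge2$ the momentum wave function is a determinant of oscillatory integrals, with no known product formula. To our knowledge, no rate function has been proposed in this case.

Here we find that rate function and prove the large deviation principle, both for (1) and for the trapped gas itself. Electrostatics still applies, provided that the potential is allowed to be a matrix.

We now state the results. Let $H=p^2/2+V(x)$ with $p=-i\hbar\partial_x$. We assume that $V$ is real analytic, lies between two positive powers of $|x|$ for large $|x|$, and satisfies
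$$V(x)>0\ \ (x\ne0),\qquad V(x)=gx^{2n}+O(x^{2n+1})\ \ (x\to0),\qquad g>0.\tag{3}$$
All levels up to a fixed energy $\mu>0$ are filled, and $\hbar\to0$. For $V=gx^{2n}$ this is, after rescaling, the limit of many particles. The edge is at $p_e=\sqrt{2\mu}$ and has width $p_*=\hbar(g/\hbar p_e)^{1/(2n+1)}$.

We observe a window of width $\delta=\delta(\hbar)$, where
$$\delta\to0,\qquad L:=\delta/p_*\ge\log(1/\hbar).\tag{4}$$
Put $\varrho=1+\frac1{2n}$ and $N=L^{\varrho}$. The number of fermions in the window is of order $N$. The scaled profile is
$$\nu_N=\frac1N\sum_i\delta_{\lambda_i},\qquad\lambda_i=\frac{p_e-p_i}{\delta}.$$
For the process (1) we set $\lambda_i=-k_i/L$ and let $L\to\infty$. The typical profile is $\nu_0(d\lambda)=\pi^{-1}\lambda_+^{1/2n}d\lambda$.

The potential is a field on the complex $\lambda$ plane. With principal branches, define
$$u_0=\frac{|\lambda|^{\varrho}}{\varrho}\sin(\varrho|\arg\lambda|),\qquad u_j=-\frac1\varrho\,{\rm Re}\,(e^{-i\varphi_j}\lambda)^{\varrho},\qquad\varphi_j=\pi+\pi\frac{n+1-2j}{2n+1}\quad(j\ge1).\tag{5}$$
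Let $\mathbf e_1,\dots,\mathbf e_n$ be the standard basis of $\mathbb C^n$, and let $\mathbf e=\mathbf e_0$ be their sum. The unperturbed potential $X_0(\lambda)$ is the Hermitian matrix whose spectral subspace for $(-\infty,c]$ is spanned by the $\mathbf e_j$, $0\le j\le n$, with $2u_j(\lambda)\le c$.

A continuous field $X$ of Hermitian $n\times n$ matrices is *admissible* if:

- $X=X_0$ outside a compact set;
- its ordered eigenvalues $x_1,\dots,x_n$ belong to $H^1_{\rm loc}(\mathbb C)$;
- for each real $c$, its spectral subspace for $(-\infty,c]$ is locally constant wherever $c$ is not an eigenvalue.

Eigenspaces can thus change only where eigenvalues meet. We write $|\nabla X|^2=\sum_k|\nabla x_k|^2$ and
$${\cal E}(X)=\frac1{8\pi}\int_{\mathbb C}\big(|\nabla X|^2-|\nabla X_0|^2\big)\,d^2\lambda.$$
The fermions couple to $\beta(X)$, the largest eigenvalue whose eigenspace is not orthogonal to $\mathbf e$. For admissible $X$ this is a continuous function of $\lambda$.

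**Theorem 1.** *Let $n\ge1$. Consider either the trapped gas under the assumptions above, including (4), or the process (1) with $L\to\infty$. For every real $f\in C_c^\infty(\mathbb R)$,*
$$\lim\frac1{N^2}\log\mathbb E\,e^{-N\sum_if(\lambda_i)}=\Lambda(f):=\inf\{{\cal E}(X):\ X\text{ admissible},\ \beta(X)\le f\text{ on }\mathbb R\}.\tag{6}$$
*The profile $\nu_N$ satisfies a large deviation principle in the vague topology, with speed $N^2$ and the good convex rate function*
$$I(\nu)=\sup_{X\text{ admissible}}\Big\{-\int_{\mathbb R}\beta(X)\,d\nu-{\cal E}(X)\Big\}.\tag{7}$$

The rate function depends on the trap only through $n$. For $n=1$, (6) is the obstacle problem of logarithmic potential theory.

For a quartic minimum, write the eigenvalues as $\alpha\pm d$. Each component of $\{d>0\}$ has a fixed lower eigenline. We may take it to be one of $\mathbb C\mathbf e_0,\mathbb C\mathbf e_1,\mathbb C\mathbf e_2$, since replacing any other line by $\mathbb C\mathbf e_1$ changes neither $\cal E$ nor $\beta$. Hence $d=d_0+d_1+d_2$, with $d_i\ge0$ and $d_id_j=0$ for $i\neq j$, and
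$$\beta(X)=\alpha-d_0+d_1+d_2,\qquad|\nabla X|^2=2|\nabla\alpha|^2+2\sum_i|\nabla d_i|^2.$$
Far from the origin, with $\varphi=\arg\lambda\in[0,2\pi]$,
$$\alpha=\tfrac{4\sqrt2}5|\lambda|^{5/4}\sin\tfrac{5\varphi+\pi}4,\qquad d=\tfrac{4\sqrt2}5|\lambda|^{5/4}\big|\sin\tfrac{5\varphi-\pi}4\big|.$$
There the three fields occupy the sectors bounded by $\varphi=\pi/5,\pi,9\pi/5$, with $d_0$ around the positive axis. The quartic edge is therefore governed by one ordinary potential and three mutually exclusive fields, of the kind studied in [10].

The second result concerns the largest momentum in the trap.

**Theorem 2.** *Under the same assumptions on $V$ and $\delta$,*
$$\log\mathbb P(p_{\max}\le p_e-\delta)\sim-f_n(\delta/p_*)^{2+1/n}.\tag{8}$$
*For fixed $\delta$, let $\Phi_\pm(\delta)$ be the upper and lower limits of $-\hbar^2\log\mathbb P(p_{\max}\le p_e-\delta)$ as $\hbar\to0$. Then $\Phi_\pm(\delta)=0$ for $\delta<0$, and*
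$$\Phi_\pm(\delta)\sim f_n(p_e/g)^{1/n}\,\delta^{2+1/n}\qquad(\delta\downarrow0).$$

In this sense the trapped gas has the transition of order $2+1/n$ suggested in [3]. The proof uses (2) as an input.

The proof of Theorem 1 has four steps.

1. Each occupied state of (1) is the sum of $n$ entire functions. Their Bergman kernel is an $n\times n$ matrix, and its determinant gives the density of the tilted gas (Sections A and B).
2. This matrix agrees, to exponential accuracy, with the solution of a nonlinear elliptic equation (Sections C and D).
3. Comparing that solution with its translates shows that its eigenspaces freeze as $N\to\infty$. Its energy then converges to $\cal E$ (Sections C and E).
4. The kernel of the trap lies between two translates of (1), up to a very small error (Sections F and G).

The passage from Bergman kernels to large deviations follows Berman's scheme for line bundles [11]. The equation is a vortex equation in the sense of Bradlow [12], and we use the functional and maximum principles of Donaldson and Simpson [13,14]. Admissible fields are maps into a Euclidean building, as in [15]. The idea that such maps govern higher order WKB problems is due to Katzarkov, Noll, Pandit and Simpson [16].

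In conclusion, large fluctuations of the momenta at each multicritical edge are described by a universal variational problem. Our results are restricted to zero temperature and to a neighbourhood of the edge. We do not prove that $\Phi_+=\Phi_-$ at a fixed macroscopic depth.

---

## Supplementary Material

Sections A to E concern the process (1). We write $\partial=\partial/\partial\lambda$. For positive matrices, $d(h,h')$ is the least $r$ with $e^{-r}h'\le h\le e^rh'$. A column $v$ and a row $a$ have norms $\|v\|_h^2=v^*hv$ and $\|a\|_h^2=ah^{-1}a^*$. We put $h_0=e^{NX_0}$.

### A. The Fermi sea in the complex plane

**Higher Airy functions.** For $1\le j\le2n+1$, let $\gamma_j$ come from infinity in the direction $(2\pi j+\pi/2)/(2n+1)$ and leave in the direction with $j$ replaced by $j-1$. The functions
$$A_j(\lambda)=\frac N{2\pi}\int_{\gamma_j}e^{iN(S(\xi)-\lambda\xi)}d\xi$$
solve $(iN)^{-2n}y^{(2n)}=\lambda y$, and their sum is zero. The Wronskian of any $2n$ of them is a nonzero constant times a power of $N$, since at $\lambda=0$ it is a Vandermonde determinant. Moreover,
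$$A:=A_1+\dots+A_n=L\,{\rm Ai}_{2n+1}(-L\lambda).$$

We use the following classical result of Wright [17]. The integral of $e^{S(y)-wy}$ between the rays $\arg y=\pm\pi/(2n+1)$ is asymptotic to a nonzero multiple of $w^{-(2n-1)/4n}e^{-w^\varrho/\varrho}$, uniformly in closed subsectors of $|\arg w|<\pi$. By rotation, $N^{-1}\log|A_j|\to u_j$ off one ray. Also $|A_j|\le e^{CN}$ on compact sets. The submean inequality and Cauchy's estimate therefore give
$$|A_j^{(k)}(\lambda)|\le e^{Nu_j(\lambda)+o(N)}\quad\text{locally uniformly}.\tag{A1}$$
For $j\le n$ we have $u_j(-1)<0$. Hence $|A_j(\lambda-t)|\le e^{-cNt^\varrho}$ for bounded $\lambda$ and large $t$.

**The exponents.** Off finitely many rays,
$$u_j=\varrho^{-1}{\rm Im}(\lambda\xi_j),\qquad\frac{\partial u_j}{\partial\,{\rm Re}\,\lambda}={\rm Im}\,\xi_j,\qquad\xi_j^{2n}=\lambda.$$
For $j\ge1$, the root $\xi_j$ is the one closest to the direction $(2\pi j-\pi/2)/(2n+1)$. The root $\xi_0$ has the least positive imaginary part.

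The list $\xi_1,\dots,\xi_{2n+1}$ contains every root. The repeated root is the one closest to a midpoint between two of these directions, so it has the largest exponent. As the roots sum to zero,
$$\sum_{j=1}^{2n+1}u_j=\max_{j\ge1}u_j.\tag{A2}$$

The numbers $u_j$, $j\ge1$, are ordered like the angular distances from $\lambda$ to $e^{i\varphi_j}$. It follows that
$$u_0=\min\Big(\max_{1\le j\le n}u_j,\ \max_{j>n}u_j\Big).\tag{A3}$$
Indeed, the right side is $u_{2n+1}$ for $0\le\arg\lambda\le\pi\frac{n+1}{2n+1}$, and $u_1$ in the rest of the upper half-plane. Each equals $u_0$ there, and the lower half-plane is symmetric.

The list $\xi_0,\dots,\xi_n$ consists of the $n$ roots in the upper half-plane. By (A3) its largest exponent is repeated. So the eigenvalues of $X_0$ are $2\varrho^{-1}{\rm Im}(\lambda\xi)$, with $\xi$ running over these roots, and $X_0$ is admissible. Its trace is harmonic off $\mathbb R_+$, where it has the kink $2\lambda^{1/2n}|{\rm Im}\,\lambda|$. We obtain
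$$\Delta\,{\rm tr}X_0=4\pi\nu_0,\qquad\beta(X_0)=2u_0,\qquad\frac{\partial u_j}{\partial\,{\rm Re}\,\lambda}\ge|\lambda|^{1/2n}\sin\frac{|\arg\lambda|}{2n}\quad(0\le j\le n).\tag{A4}$$
Note that $u_0\le0$ on $\mathbb R$.

A unit eigenvector of $X_0$ with eigenvalue $c$ is a bounded combination of the $\mathbf e_j$ with $2u_j\le c$. Therefore, with constants depending only on $n$,
$$\|v\|_{h_0}\asymp\min\Big\{\max_j|c_j|e^{Nu_j}:\ v=\sum_{j=0}^nc_j\mathbf e_j\Big\}.\tag{A5}$$
In particular $d(h_0(\lambda),h_0(z))\le C(1+N|\lambda-z|)$ on compact sets.

**Bergman matrices.** The map $c\mapsto F(y)=\int c(t)A(y-t)\,dt$ is unitary on $L^2(\mathbb R)$ and preserves the Schwartz class. It carries ${\cal L}=(iN)^{-2n}\partial_t^{2n}+t$ to multiplication by $y$. Let ${\cal H}_s$ be the image of $L^2(s,\infty)$, and let $K_s$ be the projection onto it. Then $K_0$ is the kernel of the points $\lambda_i$.

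To $F\in{\cal H}_s$ we attach the entire row $a$, called its *section*:
$$a_j(\lambda)=\int c(t)A_j(\lambda-t)\,dt\quad(1\le j\le n),\qquad a\,\mathbf e=F.$$
The Bergman matrix $B_{f,s}(\lambda)>0$ is defined by
$$v^*B_{f,s}(\lambda)v=\sup\Big\{|a(\lambda)v|^2:\ F\in{\cal H}_s,\ \int|F|^2e^{-Nf}\le1\Big\}.$$
It decreases with $s$, and
$$B_{f,s}(\lambda)=B_{f(\cdot+s),0}(\lambda-s),\qquad d(B_{f,s},B_{f',s})\le N\|f-f'\|_\infty.\tag{A6}$$

**Lemma 1.** *Locally uniformly, $d\big(B_{0,s}(\lambda),h_0(\lambda-s)\big)=o(N)$.*

*Proof.* Discard one $A_j$ with maximal $u_j$. Form the matrix of Cauchy data of the other $2n$, dividing column $j$ by $e^{Nu_j}$. Its entries are at most $e^{o(N)}$ by (A1), and its determinant has size $e^{o(N)}$ by (A2). So its inverse is at most $e^{o(N)}$.

The Cauchy data of $y=\sum_{j\le n}v_jA_j$ thus have size $e^{o(N)}\min_c\max_{j\ge1}|v_j-c|e^{Nu_j}$, where $v_j=0$ for $j>n$. By (A3) and (A5), this is $e^{o(N)}\|v\|_{h_0}$.

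Now $v^*B_{0,s}(\lambda)v=\int_s^\infty|y(\lambda-t)|^2dt$. The upper bound follows from the monotonicity in (A4) and the decay at large $t$. For the lower bound, use the differential equation on $s\le t\le s+1/N$. ∎

**Lemma 2.** *If $F\in{\cal H}_s$ has $a(z)=0$ at some $z\notin\mathbb R$, then $F/(y-z)\in{\cal H}_s$, with section $a(\lambda)/(\lambda-z)$.*

*Proof.* Let $\tilde c=({\cal L}-z)^{-1}c$. On $t<s$ it agrees with a solution $w$ of ${\cal L}w=zw$.

The Lagrange bracket is a nondegenerate bilinear form on the $2n$-dimensional space of these solutions. It vanishes on the span of the $n$ solutions $A_j(z-t)$, $j\le n$, because they decay at $+\infty$. That span is therefore its own orthogonal complement.

Test $({\cal L}-z)\tilde c=c$ against $A_j(z-t)$, cut off smoothly to the left of $s$. This shows that the bracket of $w$ with $A_j(z-\cdot)$ is a multiple of $a_j(z)=0$. So $w$ lies in the span, and hence in $L^2(\mathbb R)$. Since $z\notin\mathbb R$, we get $w=0$, and $\tilde c$ is supported in $[s,\infty)$. The same test with $A_j(\lambda-t)$ identifies the section. ∎

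### B. The density and the Bergman determinant

Fix $f\in C_c^\infty(\mathbb R)$. Put $\hat f(\lambda)=f({\rm Re}\,\lambda)\,\zeta({\rm Im}\,\lambda)$, where $\zeta$ is a smooth cutoff equal to $1$ near $0$. For $0\le\tau\le1$ let $Z(\tau)=\mathbb E\,e^{-\tau N\sum f(\lambda_i)}$.

**Lemma 3.** *Uniformly in $\tau$,*
$$\partial_\tau\log Z=-\frac N{4\pi}\int\Delta\hat f\,\log\det B_{\tau f,0}+o(N^2).$$

*Proof.* Let $Q_\tau$ be the orthogonal projection onto $e^{-\tau Nf/2}{\cal H}_0$. The operator $fQ_\tau$ is trace class, because it factors through the restriction of holomorphic functions to a compact interval. The Fredholm formula for $Z$ gives $\partial_\tau\log Z=-N\,{\rm Tr}\,fQ_\tau$.

For $\lambda\notin\mathbb R$, let $Q=Q_{\tau,\lambda}$ project onto the subspace, of codimension $n$, on which $a(\lambda)=0$. Differentiating the weighted norm gives
$$\partial_\tau\log\det B_{\tau f,0}(\lambda)=N\,{\rm Tr}\,f(Q_\tau-Q).$$
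By Lemma 2, replacing $\lambda$ by $\lambda'$ multiplies the range of $Q$ by $(y-\lambda')/(y-\lambda)$. With $r(y)=1/(\lambda-y)$, we thus have
$$\partial Q=(1-Q)rQ,\qquad\partial_\tau Q=-\tfrac N2\big((1-Q)fQ+Qf(1-Q)\big).$$
Since $f$ and $r$ commute, these formulas imply $\partial_\tau\partial\log\det B_{\tau f,0}={\rm Tr}\,r\,\partial_\tau Q$. Integration in $\tau$ gives
$$\Big|\partial\log\frac{\det B_{\tau f,0}}{\det B_{0,0}}-{\rm Tr}\,r(Q_\tau-Q_0)\Big|\le\frac{2n}{|{\rm Im}\,\lambda|}.$$

The extension $\tilde f(x+iy)=(f(x)+iyf'(x))\zeta(y)$ has real part $\hat f$, and $\bar\partial\tilde f=O(|y|)$. Integrate against $-\bar\partial\tilde f/\pi$, use the Cauchy–Pompeiu formula, and take real parts:
$${\rm Tr}\,f(Q_\tau-Q_0)=\frac1{4\pi}\int\Delta\hat f\,\log\frac{\det B_{\tau f,0}}{\det B_{0,0}}+O(1).$$
Stationary phase in (1) gives ${\rm Tr}\,fQ_0=N\int f\,d\nu_0+o(N)$. By Lemma 1 and (A4), this equals $\frac1{4\pi}\int\Delta\hat f\log\det B_{0,0}+o(N)$. ∎

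### C. A vortex equation and its energy

Let $D=\{|\lambda|<R\}$ contain the support of $\hat f$. Take $M$ so large that $2u_0\le M|{\rm Im}\,\lambda|$ on $D$, and put
$$\kappa=\exp\Big(-N\tau\hat f-NM\sqrt{({\rm Im}\,\lambda)^2+N^{-2}}\Big).$$
Choose a smooth Hermitian field $\tilde X_0$ within $e^{-N^2}$ of $X_0$ in $C^0(\bar D)\cap H^1(D)$. We seek a positive matrix $h$ with
$$\Theta(h):=\bar\partial(h^{-1}\partial h)=\pi\kappa\,\mathbf e\mathbf e^*h\ \text{ in }D,\qquad h=e^{N\tilde X_0}\ \text{ on }\partial D.\tag{C1}$$
Constants in this section may depend on $R,M,f$.

**Three maximum principles.** For a holomorphic column $v$, put $\nabla v=\partial v+h^{-1}(\partial h)v$. Then $\partial\bar\partial\|v\|_h^2=\|\nabla v\|_h^2+v^*h\Theta v$. For a solution of (C1), Cauchy–Schwarz gives
$$\partial\bar\partial\log\|v\|_h^2\ge\pi\kappa\,\frac{|\mathbf e^*hv|^2}{\|v\|_h^2},\tag{C2}$$
with equality at points where $\nabla v=0$.

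For a holomorphic row $a$, the dual identity is $\partial\bar\partial\|a\|_h^2=\|\nabla a\|_h^2-\pi\kappa|a\mathbf e|^2$. Hence, for any constant $T>0$,
$$\kappa|a\mathbf e|^2\le T\quad\Longrightarrow\quad\log(T+\|a\|_h^2)+\pi|\lambda|^2\ \text{ is subharmonic}.\tag{C3}$$

Finally, let $h,h'$ solve the equation on a bounded domain, with weights satisfying $\kappa'\le T\kappa$. Then
$$h\le Th'\text{ on the boundary}\quad\Longrightarrow\quad h\le Th'\text{ inside}.\tag{C4}$$
To prove this, let $x$ be the largest eigenvalue of $h'^{-1}h$. At a given point, extend a corresponding eigenvector holomorphically, with $\nabla'v=0$ at that point. The function $\log(\|v\|_h^2/\|v\|_{h'}^2)$ touches $\log x$ from below. By (C2), its $\partial\bar\partial$ there is at least
$$\pi(\kappa x-\kappa')\,|\mathbf e^*h'v|^2/\|v\|_{h'}^2.$$
So for $\eta>0$ the function $\log x+\eta|\lambda|^2$ has no interior maximum at which $x>T$. This proves (C4).

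**Lemma 4.** *Problem (C1) has a unique smooth solution, which is smooth in $\tau$. With $C$ independent of $N$ and $\tau$,*
$$d(h(\lambda),h(z))\le C\big(1+N|\lambda-z|^{1/2}\big),\qquad\kappa\,\mathbf e^*h\mathbf e\le CN^2.\tag{C5}$$

*Proof.* Uniqueness follows from (C4). For existence, fix $N$ and use the continuity method, with weight $\theta\kappa$ and boundary value $h_1=e^{\theta N\tilde X_0}$, $0\le\theta\le1$.

At a solution, the linearization in the direction $hY$ is elliptic of index zero. Paired with $Y$, it gives $-\int(\|\bar\partial Y\|_h^2+\pi\theta\kappa\|Y\mathbf e\|_h^2)$. It is therefore invertible under Dirichlet conditions, which gives openness and smooth dependence on $\tau$.

For closedness, (C2) and (C3) with constant vectors bound $h$ and $h^{-1}$, and hence $\Theta(h)$. The touching argument used for (C4), applied to $h$ and $h_1$, then gives $d(h,h_1)\le C_N(R^2-|\lambda|^2)$. Applying (C4) to $h$ and its translates gives a Lipschitz bound. Elliptic regularity completes the existence proof.

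We turn to the uniform bounds. Fix $z\in\partial D$. Let $\psi$ be the harmonic extension of $C|\cdot-z|$ from $\partial D$, with $C$ large. Then
$$C|\lambda-z|\le\psi(\lambda)\le C'|\lambda-z|^{1/2}.$$
By (C2) for constant columns, $h\le C'e^{N\psi}h(z)$.

For the reverse bound, let $a$ be a constant row with $\|a\|_{h(z)}=1$. Since $\kappa\,\mathbf e^*h\mathbf e$ is bounded on $\partial D$, we have $\kappa|a\mathbf e|^2\le C'e^{N\psi}$. Multiply $a$ by a holomorphic function of modulus $e^{-N\psi/2}$ and apply (C3). This gives $h(z)\le C'e^{N\psi}h$.

The first bound in (C5) thus holds when one point is on $\partial D$. Now apply (C4) to $h$ and $h(\cdot+w)$ on $D\cap(D-w)$. Their weights differ by a factor at most $e^{CN|w|}$, so the bound holds everywhere.

Lastly, (C2) gives $\partial\bar\partial\log(\kappa\,\mathbf e^*h\mathbf e)\ge\pi\kappa\,\mathbf e^*h\mathbf e-CN^2$. Evaluating at a maximum proves the second bound. ∎

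**The energy.** Write $h=e^Y$, and let $y_i$ be the eigenvalues of $Y$. Donaldson's functional, with matrix entries taken in an orthonormal eigenbasis of $Y$, is
$${\cal D}(h)=\frac1\pi\int_D\sum_{i,j}|(\bar\partial Y)_{ij}|^2\,\Psi(y_i-y_j),\qquad\Psi(x)=\frac{e^x-1-x}{x^2}.$$
For variations vanishing on $\partial D$, its first variation is $-\frac1\pi\int{\rm tr}(\Theta\,h^{-1}\delta h)$. It is convex along the paths $he^{tY'}$, where $Y'$ is self-adjoint for $h$ and vanishes on $\partial D$ (see [13] and [14, Section 5]).

The term $\int\kappa\,\mathbf e^*h\mathbf e$ is convex along the same paths. Hence the solution of (C1) minimizes ${\cal D}(h)+\int_D\kappa\,\mathbf e^*h\mathbf e$ for its boundary values. By approximation, it does so among continuous $H^1$ fields. Let $J_\tau$ be the minimum. The trace of (C1) is $\Delta\log\det h=4\pi\kappa\,\mathbf e^*h\mathbf e$, so
$$\partial_\tau J_\tau=-\frac N{4\pi}\int\Delta\hat f\,\log\det h.\tag{C6}$$

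**Lemma 5.** *Fix $\tau$, and let $E_D=\frac1{8\pi}\int_D|\nabla X_0|^2$.*

*(a) Suppose that $X$ is admissible, equals $X_0$ off $D$, and satisfies $\beta(X)\le\tau\hat f+M|{\rm Im}\,\lambda|$ on $D$. Then $\limsup N^{-2}J_\tau\le E_D+{\cal E}(X)$.*

*(b) Every sequence $N\to\infty$ has a subsequence on which $N^{-1}\log h$ converges uniformly. The limit $X$, extended by $X_0$, is admissible, and $\beta(X)\le\tau f$ on $\mathbb R$. Along this subsequence, $\liminf N^{-2}J_\tau\ge E_D+{\cal E}(X)$.*

*Proof.* (a) Order the eigenvalues decreasingly. Then $X=x_nI+\sum_{k<n}(x_k-x_{k+1})\Pi_k$, where the projection $\Pi_k$ is locally constant on $\{x_k>x_{k+1}\}$. So $X\in H^1$, and its derivatives commute with $X$. Since $\Psi(0)=1/2$,
$${\cal D}(e^{NX})=N^2\big(E_D+{\cal E}(X)\big).$$
Also $\kappa\,\mathbf e^*e^{NX}\mathbf e\le n$. Adding $\tilde X_0-X_0$ to $X$ corrects the boundary value at a cost $o(1)$.

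(b) The logarithm is operator monotone, so $\|\log h-\log h'\|\le d(h,h')$. Compactness now follows from (C5).

Suppose that $c$ is not an eigenvalue of $X(\lambda)$, and let $z$ be close to $\lambda$. Take a unit vector $v$ in the spectral subspace of $N^{-1}\log h(\lambda)$ below $c$. By (C5), $v^*h(z)v\le e^{N(c-\eta)}$ for some $\eta>0$. The component of $v$ in the spectral subspace of $N^{-1}\log h(z)$ above $c$ therefore tends to zero. So the subspaces of $X(\lambda)$ and $X(z)$ below $c$ coincide.

If $\mathbf e$ has a nonzero component above $c$ for $X(\lambda)$, then $\mathbf e^*h(\lambda)\mathbf e\ge c'e^{Nc}$ for large $N$. The second bound in (C5) thus gives $\beta(X)\le\tau f$ on $\mathbb R$.

Finally, drop from $\cal D$ the nonnegative terms with $y_i\ne y_j$. By first order perturbation theory, what remains is $\frac1{8\pi}\int_D\sum_i|\nabla y_i|^2$. It is $O(N^2)$, by (a) applied to $X_0+\tau\hat fI$. Lower semicontinuity of the Dirichlet integral finishes the proof. ∎

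### D. Comparison with the Bergman matrix

Fix $0\le\epsilon\le1$, and set
$$\gamma(\lambda)=2\min_{0\le j\le n}\min\big\{u_j(\lambda)-u_j(\lambda-\epsilon),\ u_j(\lambda+\epsilon)-u_j(\lambda)\big\}\ge0.$$
Let $\omega$ be the harmonic function on $D$ with boundary values $(\|f\|_\infty-\gamma)_+$. If $\epsilon>0$, then (A4) gives $\gamma(Re^{i\varphi})\to\infty$ for each $0<\varphi<2\pi$. In that case $\omega\to0$ locally uniformly as $R\to\infty$.

**Lemma 6.** *If $M\ge M_0(R,f)$, then at each $\lambda\in D\setminus\mathbb R$,*
$$e^{-N\omega-o(N)}B_{\tau f,\epsilon}\le h\le e^{N\omega+o(N)}B_{\tau f,-\epsilon}.$$

*Proof.* To simplify notation we write $f$ for $\tau f$.

*First inequality.* Let $F\in{\cal H}_\epsilon$ satisfy $\int|F|^2e^{-Nf}\le1$. By Lemma 1, $|F|\le e^{CN}$ on $2D$.

Let $f^\sharp$ be the Poisson extension of $f$ to the two half-planes. It differs from $\hat f$ by $O(|{\rm Im}\,\lambda|)$. The function $\log|F|^2-Nf^\sharp$ is subharmonic on each half of $2D$. Bound it by harmonic measure, using Jensen's inequality on the diameter. On $\frac32D$ this gives the bound
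$$C+\log_+(1/|{\rm Im}\,\lambda|)+CN|{\rm Im}\,\lambda|.$$
Averaging $\log|F|^2$ over discs of radius $1/N$ removes the singularity. Hence $\kappa|F|^2\le N^C$ on $D$ once $M$ is large.

On $\partial D$, Lemma 1 and (A5) give $\|a\|_h^2\le e^{N(\|f\|_\infty-\gamma)+o(N)}$. By (C3), $\|a\|_h^2\le e^{N\omega+o(N)}$ in $D$. This is the first inequality.

*Second inequality.* Fix $\lambda\in D\setminus\mathbb R$, and let $v^*B_{f,-\epsilon}(\lambda)v=1$. There is a function $G$ with $\int|G|^2e^{Nf}=1$ and $\int GF=a(\lambda)v$ for all $F\in{\cal H}_{-\epsilon}$. For $z\notin\mathbb R$, define a column $b(z)$ by
$$a(z)b(z)=\int G(y)F(y)\,\frac{y-\lambda}{y-z}\,dy\qquad(F\in{\cal H}_{-\epsilon}).\tag{D1}$$
This is consistent, because by Lemma 2 the right side vanishes when $a(z)=0$. We have $b(\lambda)=v$ and, on $D$,
$$b^*B_{0,-\epsilon}\,b\le Ce^{N\|f\|_\infty}|{\rm Im}\,z|^{-2}.\tag{D2}$$

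Next we construct a holomorphic row on $D$. Choose a constant row $a_*$ with $\|a_*\|_{h(\lambda)}=1$ and $a_*v=\|v\|_{h(\lambda)}$. Let $\chi_*$ be a cutoff at $\lambda$ on the scale $N^{-2}$. Since $\Theta(h)\ge0$, Hörmander's estimate for vector bundles [18] solves $\bar\partial w=q$ with
$$\int_D\|w\|_h^2e^{-|z|^2}\le\int_D\|q\|_h^2e^{-|z|^2}.$$
Take $q=a_*\bar\partial\chi_*/(z-\lambda)$. The row $\chi_*a_*-(z-\lambda)w$ is holomorphic and equals $a_*$ at $\lambda$. By (C5) and the submean inequality, its norm is at most $N^C$ on compact subsets of $D$. Multiplying by a holomorphic scalar gives a row $\alpha$ with
$$\|\alpha\|_h^2\le N^Ce^{-N\omega},\qquad|\alpha(\lambda)v|^2=e^{-N\omega(\lambda)}\|v\|_{h(\lambda)}^2.\tag{D3}$$

Take $|\lambda|<R'<R''<R$, and set
$$g(z)=\alpha(z)b(z)-\int_{-R''}^{R''}G(y)\,\alpha(y)\mathbf e\,\frac{y-\lambda}{y-z}\,dy.$$
This function extends holomorphically to $|z|<R''$. Indeed, near any point choose $n$ sections forming an invertible matrix $\mathsf a$. Solve (D1) for $b$, and note that $\big(\alpha(z)\mathsf a(z)^{-1}\mathsf a(y)-\alpha(y)\big)/(y-z)$ is regular.

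By (C5), (D3) and $\omega\ge0$, we have $\int_{-R''}^{R''}|G\,\alpha\mathbf e|\le N^C$. On $|z|=R'$, combine (D2), (D3), Lemma 1 and (C5). They give
$$|{\rm Im}\,z|\,|\alpha b|\le e^{N\eta+o(N)},$$
where $\eta\to0$ as $R'\to R$. On that circle $|z^2-R'^2|=2R'|{\rm Im}\,z|$. The maximum principle for $(z^2-R'^2)g$ now yields $|\alpha(\lambda)v|\le e^{N\eta+o(N)}$. Together with (D3), this proves the second inequality. ∎

### E. Large deviations of the limiting process

**Comparison of $Z$ and $J$.** Both $B_{\tau f,0}$ and, up to the factors in Lemma 6, $h$ lie between $B_{\tau f,\epsilon}$ and $B_{\tau f,-\epsilon}$. Let $\zeta_1\ge0$ be a fixed smooth cutoff equal to $1$ on the support of $\hat f$. By Lemma 1 and (A6), $|\log\det B_{\tau f,0}|\le CN$ on compact sets. Using (A6) again and moving the translations onto $\zeta_1$, we find
$$\int\zeta_1\log\frac{\det B_{\tau f,-\epsilon}}{\det B_{\tau f,\epsilon}}\le C_f\,\epsilon N.$$
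Lemma 3, (C6) and dominated convergence then give
$$\limsup_{N\to\infty}\frac{|\log Z(1)-(J_1-J_0)|}{N^2}\le C_f\Big(\epsilon+\sup_{{\rm supp}\,\hat f}\omega\Big).\tag{E1}$$
The constant $C_f$ does not depend on $R$ or $M$. The right side is arbitrarily small if we first choose $\epsilon$ small and then $R$ large.

**Identification of the limit.** Apply Lemma 6 with $f=0$ and $\epsilon=0$, so that $\omega=0$. By Lemma 1, at $\tau=0$ the only possible limit in Lemma 5(b) is $X_0$. Hence $N^{-2}J_0\to E_D$.

Lemma 5(b) at $\tau=1$ and (E1) now give $\liminf N^{-2}\log Z(1)\ge\Lambda(f)$.

Conversely, let $X$ be admissible with $\beta(X)\le f$ on $\mathbb R$. Take a smooth cutoff $\zeta_2\ge0$ equal to $1$ on a disc containing the supports of $X-X_0$ and $\hat f$. For $\eta>0$, the field $X-\eta\zeta_2I$ satisfies the hypotheses of Lemma 5(a) when $R$, and then $M$, are large. Using (E1) and letting $\eta\to0$, we get $\limsup N^{-2}\log Z(1)\le{\cal E}(X)$. This proves (6) for the process (1).

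**The large deviation principle.** The function $\Lambda$ is convex, as a limit of convex functions. It is finite, by Jensen's inequality and the test field $X_0+\hat fI$. For $g\in C_c^\infty(\mathbb R)$, the test fields $X\pm t\hat gI$ give
$$0\le\Lambda(f+tg)+\Lambda(f-tg)-2\Lambda(f)\le\frac{nt^2}{4\pi}\int|\nabla\hat g|^2.$$
So $\Lambda$ is Gâteaux differentiable. Finiteness of $\Lambda$ at nonpositive $f$, with Markov's inequality, gives exponential tightness in the vague topology.

An exponentially tight family in a locally convex Hausdorff space satisfies a large deviation principle if its limiting logarithmic moment generating function is finite and Gâteaux differentiable. The good rate function is then the Legendre transform [19, Corollary 4.6.14]. We apply this to distributions with the weak topology, which restricts to the vague topology on positive measures. We obtain
$$I(\nu)=\sup_f\Big\{-\int f\,d\nu-\Lambda(f)\Big\}.$$
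Insert (6), and for each $X$ let $f$ decrease to $\beta(X)$. This is possible because, on $\mathbb R$, $\beta(X)$ is continuous, zero far to the right, and negative far to the left. The result is (7).

### F. From the trap to the limiting kernel

Let $\Pi$ be the Fermi projection of the trap, written in the variable $\lambda=(p_e-p)/\delta$. Fix $R\in\mathbb R$ and $0<\epsilon\le1/2$, and let $P=\mathbf 1(\lambda\le R)$.

**Lemma 7.** *For every $C$ and all small $\hbar$, there is an operator $\mathsf E\ge0$ with ${\rm Tr}\,\mathsf E\le e^{-CN}$ and*
$$PK_\epsilon P-\mathsf E\le P\Pi P\le PK_{-\epsilon}P+\mathsf E.$$

*Proof.* Put $x=\ell\xi$ with $\ell=(p_e\delta/g)^{1/2n}$, so that $N=\ell\delta/\hbar$. In $L^2(d\xi)$,
$$K_s=\frac N{2\pi}\int_s^\infty|\phi_t\rangle\langle\phi_t|\,dt,\qquad\phi_t(\xi)=e^{iN(p_e\xi/\delta-S(\xi)-t\xi)}.$$
Let $\psi_j$ be the real normalized eigenfunctions of $H$, with energies $E_j=\mu-p_e\delta\,t_j$.

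We use a large parameter $Y$. A quantity is *negligible* if, for any given $C$, it is at most $e^{-CN}$ when $Y$ is large and then $\hbar$ is small. By (4), fixed powers of $1/\hbar$ are at most $e^{kN}$, so they do not affect negligibility. Define
$$\chi(\xi)=\sqrt{\frac N{\pi Y^2}}\int_{-Y^3}^{Y^3}e^{-N(\xi-u)^2/Y^2}du.$$
On the real line $0\le\chi\le1$. In the strip $|{\rm Im}\,\xi|\le Y$ we have $|\chi|\le e^N$. There $1-\chi$ is negligible for $|{\rm Re}\,\xi|\le Y^3/2$, and $\chi$ is negligible, with Gaussian decay, for $|{\rm Re}\,\xi|\ge2Y^3$.

We will bound coefficients in the spectral decompositions of the momentum, of $t$, and of $H$. Uniformly negligible coefficients give a negligible norm whenever a positive spectral moment is bounded by a fixed power of $1/\hbar$. To see this, truncate the spectrum at $e^{C'N}$. For $H$, use also that the number of levels below $E$ is polynomially bounded in $E$ and $1/\hbar$. This moment bound holds for $\psi_j$ and $(1-\chi)\psi_j$ in momentum, for $\chi\psi_j$ in $t$, and for $\chi\phi_t$ in energy, when $E_j\le\mu$ and $0\le t\le Y$.

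*Localization.* On the line ${\rm Im}\,\xi=-1$,
$$e^{-Np_e/\delta}|\phi_t(\xi)|\le e^{-N(t+c({\rm Re}\,\xi)^{2n}-C)}.\tag{F1}$$
Choose $x_0$ such that $V\ge2\mu$ outside $(-x_0,x_0)$. For $E_j\le\mu$ and $|\ell\,{\rm Re}\,\xi|\le x_0$, we claim that (F1) also holds for $\psi_j$, with $t=t_j$ and an added term $e^{-cN/\delta}$.

To prove the claim, integrate the Schrödinger equation from a real point $x$ to $x-i\ell$. If $V(x)\ge E_j+\mu/4$, the initial data are $O(e^{-c/\hbar})$ and grow by at most $e^{C\ell/\hbar}$. Otherwise, use
$$|V(x+iy)-V(x)|\le V(x)/4+C\ell^{2n}\qquad(|y|\le\ell).$$
The initial data are polynomially bounded in $1/\hbar$. By Gronwall's inequality they grow by at most $Ce^{\ell q_0/\hbar}$, where
$$q_0=\max\Big\{0.8\,p_e,\ p_e-\frac{\mu-E_j+\frac34V(x)-C\ell^{2n}}{p_e}\Big\}.$$
This proves the claim. On the real line beyond $\pm x_0$, the function $\psi_j$ is exponentially small in $L^1$.

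Shift the Fourier integrals to ${\rm Im}\,\xi=-1$, over $[-x_0,x_0]$ in the case of $\psi_j$. By (F1), $P\psi_j$ is negligible for $t_j\ge Y$, and $P(1-\chi)\psi_j$ is negligible for $t_j\ge0$. The same holds for $\phi_t$, with bounds integrable in $t$ and $\lambda$.

*Almost orthogonality.* Let $t_j\le Y$, and work on the rectangle $|{\rm Re}\,\xi|\le2Y^3$, $|{\rm Im}\,\xi|\le Y$. The local momentum $q=\sqrt{2(E_j-V(\ell\xi))}$ is nearly constant on any fixed neighbourhood of this rectangle. The Liouville–Green theorem [20] gives, uniformly in $j$,
$$\psi_j=\psi_++\psi_-,\qquad|\psi_\pm(\xi)|\le\hbar^{-k}\Big|\exp\Big(\pm\frac{iN}\delta\int_0^\xi q\Big)\Big|.$$
For bounded $t_j$ we have $q=p_e-\delta(\xi^{2n}+t_j)+o(\delta)$. Also ${\rm Re}\,q$ increases with $E_j$.

Assume either that $t\le-\epsilon$ and $0\le t_j\le Y$, or that $\epsilon\le t\le Y$ and $t_j<0$. The phase of $\psi_\pm\phi_t$ has derivative
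$$\frac N\delta\big(\pm q+p_e-\delta(\xi^{2n}+t)\big).$$
On the rectangle, its real part has constant sign and modulus at least $\epsilon N/2$. Move each of the two integrals to the horizontal side on which it decays. That side contributes at most $\hbar^{-k}e^{N-\epsilon NY/2}$. The vertical sides and the real tails are negligible because of $\chi$. Thus $\langle\psi_j,\chi\phi_t\rangle$ is uniformly negligible.

*Operator inequalities.* Let $\Pi'$ project onto the levels with $0\le t_j\le Y$, and let $K'=K_\epsilon-K_Y$. The two preceding steps give, up to negligible Hilbert–Schmidt errors,
$$P\Pi\approx P\chi\Pi'\approx PK_{-\epsilon}\,\chi\Pi',\qquad PK_\epsilon\approx P\chi K'\approx P\Pi\,\chi K'.$$
Multiply each relation by its adjoint. The errors become negligible in trace norm. Since $\chi\Pi'\chi\le1$ and $\chi K'\chi\le1$, the lemma follows. ∎

### G. Proofs of the theorems for the trapped gas

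**Theorem 1.** Choose $R$ to the right of the support of $f$. The function $t\mapsto P\phi_t$ is holomorphic, with norm at most $e^{C_0N}$ on $|t|\le1$. Taylor expansion shows that $P(K_{-\epsilon}-K_\epsilon)P$ is within $e^{-CN}$, in trace norm, of an operator of rank
$$m=O\big((C+C_0)N/\log(1/\epsilon)\big).$$
By Lemma 7 and monotonicity of eigenvalues, $P\Pi P-PK_0P$ is within $O(e^{-CN})$ of an operator of rank $2m$.

Put $W=e^{-Nf}-1$. For any trace class operator $0\le K\le1$, we have $1+K^{1/2}WK^{1/2}\ge e^{-N\|f\|_\infty}$. Hence $\|(1+WK)^{-1}W\|\le e^{C_fN}$. For two such operators, Weyl's inequality for determinants gives
$$\Big|\log\frac{\det(1+WK')}{\det(1+WK)}\Big|\le\sum_j\log\big(1+e^{C_fN}s_j(K'-K)\big),$$
where the $s_j$ are the singular values.

Take $K=PK_0P$, $K'=P\Pi P$ and $C>C_f$. The right side is $O(N^2/\log(1/\epsilon))$. Letting $\epsilon\to0$ proves (6) for the trap. The last part of Section E then gives the large deviation principle. ∎

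**Theorem 2.** Take $R=1$. We first show that
$$1-PK_{\pm\epsilon}P\ge e^{-C_1N}.\tag{G1}$$
Let $F\in{\cal H}_{\pm\epsilon}$ be a unit vector with $\|PF\|\ge1/2$. Its mass to the left of $-2$ is exponentially small, so $|F|\ge c$ at some point of $[-2,1]$. By Lemma 1, $|F|\le e^{CN}$ on a fixed larger disc. The two-constants theorem gives $\sup_{[1,2]}|F|\ge e^{-CN}$. Cauchy's estimate for $F'$ then gives $\int_1^2|F|^2\ge e^{-C_1N}$, which proves (G1).

The probability in (8) is $\det(1-P\Pi P)$. Apply Lemma 7 with $C>C_1$. By (G1) and monotonicity of the determinant,
$$(1-o(1))\,{\cal F}_{2n}\big(-(1+\epsilon)L\big)\le\mathbb P(p_{\max}\le p_e-\delta)\le(1+o(1))\,{\cal F}_{2n}\big(-(1-\epsilon)L\big).$$
Now use (2) and let $\epsilon\to0$. This proves (8).

We have $L^{2+1/n}=\hbar^{-2}(p_e/g)^{1/n}\delta^{2+1/n}$. Condition (4) allows $\delta$ to vanish arbitrarily slowly, so a diagonal argument gives the asymptotics of $\Phi_\pm$. Finally, Lemma 7 with $R=-1$ and $\epsilon=1/2$ gives ${\rm Tr}\,P\Pi P\to0$. Thus $\mathbb P(p_{\max}\le p)\to1$ for every fixed $p>p_e$, and $\Phi_\pm(\delta)=0$ for $\delta<0$. ∎

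## References

1. D. S. Dean, P. Le Doussal, S. N. Majumdar, G. Schehr, Phys. Rev. A **94**, 063622 (2016).
2. A. Deleporte, G. Lambert, *Universality for free fermions and the local Weyl law for semiclassical Schrödinger operators*, arXiv:2109.02121.
3. P. Le Doussal, S. N. Majumdar, G. Schehr, Phys. Rev. Lett. **121**, 030603 (2018), arXiv:1802.06436.
4. M. Cafasso, T. Claeys, M. Girotti, Int. Math. Res. Not. **2021**, 2437.
5. D. Betea, J. Bouttier, H. Walsh, *Multicritical Schur measures and higher-order analogues of the Tracy–Widom distribution*, arXiv:2307.05303.
6. S. N. Majumdar, G. Schehr, J. Stat. Mech. P01012 (2014).
7. I. Corwin, P. Ghosal, A. Krajenbrink, P. Le Doussal, L.-C. Tsai, Phys. Rev. Lett. **121**, 060201 (2018).
8. A. Krajenbrink, P. Le Doussal, arXiv:1811.00509.
9. C. Zhong, *Large deviation principle for the Airy point process*, arXiv:2404.06006.
10. L. Caffarelli, F.-H. Lin, J. Amer. Math. Soc. **21**, 847 (2008).
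11. R. J. Berman, Commun. Math. Phys. **327**, 1 (2014).
12. S. B. Bradlow, J. Differential Geom. **33**, 169 (1991).
13. S. K. Donaldson, Proc. London Math. Soc. **50**, 1 (1985); J. Geom. Phys. **8**, 89 (1992).
14. C. T. Simpson, J. Amer. Math. Soc. **1**, 867 (1988).
15. M. Gromov, R. Schoen, Publ. Math. IHÉS **76**, 165 (1992).
16. L. Katzarkov, A. Noll, P. Pandit, C. Simpson, Commun. Math. Phys. **336**, 853 (2015).
17. E. M. Wright, Quart. J. Math. Oxford **11**, 36 (1940).
18. J.-P. Demailly, *Complex Analytic and Differential Geometry*, Chapter VIII, Section 6.
19. A. Dembo, O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. (Springer, 1998).
20. F. W. J. Olver, *Asymptotics and Special Functions* (Academic Press, 1974), Chapter 6, Section 11.
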